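\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Bern}{\mathrm{Bern}}

\title{The Finite-Sample R\'enyi Converse via Two Tangent Lines:\\
A Short Proof and Its Equality Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing $H_0:P_0^n$ against $H_1:P_1^n$ under a constraint on the Type~I error. Bruno, Vandenbroucque and Esposito recently bounded the optimal Type~II error from below in terms of the R\'enyi divergences $D_\lambda(P_1\|P_0)$ and $D_\lambda(P_0\|P_1)$, $\lambda>1$, by applying a variational formula on an enlarged sample space. We prove their theorem in full from one scalar fact: the graph of $x^\lambda$ lies above its tangents. Two tangents are averaged, with the test as the weight, and one expectation is taken. The proof takes a few lines and covers randomised tests and both directions of the divergence together. It invokes no variational formula, data-processing inequality, or integral inequality of H\"older or Jensen. Its equality case also yields the optimised converse and the associated sample-complexity bound without differentiation.
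\end{abstract}

\section{Introduction}\label{sec:intro}

In simple binary hypothesis testing, an observer receives $n$ independent samples and must say whether their common law is $P_0$ or $P_1$. Announcing $P_1$ when the law is $P_0$ is a Type~I error, and the opposite mistake is a Type~II error. The asymmetric problem caps the probability of the first at $\varepsilon\in(0,1)$ and asks how small the probability of the second can be. The answer is denoted by $\beta_n(\varepsilon)$.

If the cap is $e^{-nr}$ and $r$ exceeds the Kullback--Leibler divergence $D(P_1\|P_0)$, this quantity tends to one \cite{Blahut,HanKobayashi}. The main result of Bruno, Vandenbroucque and Esposito \cite[Theorem~1]{BVE} is a lower bound on $\beta_n(\varepsilon)$ that holds for every $n$ and exhibits this strong converse. The bound has one branch for each direction of the R\'enyi divergence. It has two free parameters, the order $\lambda>1$ and a number $c>0$.

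The proof in \cite{BVE} converts a randomised test into an event on a larger space, and inserts $c$ times the indicator of that event into a variational formula for $D_\lambda$. This paper shows that both steps can be dispensed with. The R\'enyi divergence records the $\lambda$th moment of the likelihood ratio $L$. We bound $L^\lambda$ from below by one tangent line when the test announces $P_0$, and by another when it announces $P_1$. The parameter $c$ is the logarithmic distance between the two points of tangency. The resulting inequality is affine in the test and in $L$, so its expectation can be read off from the two error probabilities.

\subsection{Contributions}

The bounds below are those of \cite{BVE}. Our contribution lies in their proofs.
\begin{itemize}
\item We prove \cite[Theorem~1]{BVE}, with both branches and for all $n$, $\varepsilon$, $\lambda$ and $c$, by integrating a single pointwise inequality. The sample space is arbitrary, and the hypothesis of mutual absolute continuity is not needed.
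\item We obtain the optimisation over $c$ in \cite[Corollary~1]{BVE} from the equality case of that inequality. This replaces a separate derivative and sign analysis for each branch.
\item The sample-complexity bounds of \cite[Corollary~3]{BVE}, including their optimised form, follow by substitution.
\end{itemize}

Section~\ref{sec:related} discusses earlier arguments, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the converse and the two lemmas behind it. Section~\ref{sec:comparison} compares the available proofs, and Section~\ref{sec:sample} treats sample complexity. The complete proof of the main theorem is Appendix~\ref{app:main}.

\section{Related Work}\label{sec:related}

R\'enyi converses are most often proved by data processing, as in the work of Polyanskiy and Verd\'u \cite{PV}. Bruno \textit{et al.} took this route in \cite{BVEisit}. They passed to the binary output of the test and kept one of the two terms of the binary divergence, which gives the limit $c\to\infty$ of their later theorem. Keeping both terms gives an implicit constraint on the error pair. Mullhaupt and Peng \cite{MP} and Liu \textit{et al.} \cite{LFG} study this constraint for general $f$-divergences. Its R\'enyi case, and the extremal role of Bernoulli pairs, are also familiar in differential privacy \cite{Balle,Riess}.

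The variational formula used in \cite{BVE} comes from the work of Atar \textit{et al.} \cite{ACD}, Anantharam \cite{Anantharam} and Birrell \textit{et al.} \cite{BDKRW}. The half of it that a converse requires is a form of H\"older's inequality; see \cite[Section~6.1]{BDKRW}.

Each ingredient of our argument has a precedent. The tangent bound for $x^\lambda$ is Young's inequality, from which H\"older's inequality is classically derived \cite{HLP}. Our choice of tangency point is the normalisation in that derivation. It is also the scaling by which Birrell, Katsoulakis and Pantazis \cite{BKP} pass from the Legendre representation of the power divergence to the R\'enyi formula. Using two tangents corresponds to restricting a Legendre representation to two-valued functions, as is done for events in \cite[Section~IV-A]{LFG} and \cite[Appendix~B]{BVE}. Weighting pointwise bounds by a test and its complement is the usual device for proving the Neyman--Pearson lemma \cite{NP}, and it appears in the achievability proof of \cite[Theorem~2]{BVE}. The observation made here is that these elementary steps already prove the full converse, with no general theorem about divergences in between.

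\section{Preliminaries and Notation}\label{sec:notation}

The laws $P_0$ and $P_1$ live on an arbitrary measurable space $\mathcal X$, and a superscript $n$ indicates a product measure. A test is a measurable map $\phi:\mathcal X^n\to[0,1]$ giving the probability of announcing $P_1$. Its Type~I error is $\E_{P_0^n}[\phi]$ and its Type~II error is $\E_{P_1^n}[1-\phi]$. Thus
\begin{equation}
\beta_n(\varepsilon):=\inf\bigl\{\E_{P_1^n}[1-\phi]:\ \E_{P_0^n}[\phi]\le\varepsilon\bigr\}.
\end{equation}
Logarithms are taken to base $e$, and $\lambda$ always denotes a real number larger than one.

\subsection{Divergences}

\begin{definition}
For probability measures $P\ll Q$, the R\'enyi divergence of order $\lambda$ is
\[
D_\lambda(P\|Q):=\frac1{\lambda-1}\log\E_Q\Bigl[\Bigl(\frac{dP}{dQ}\Bigr)^{\lambda}\Bigr].
\]
If $P\not\ll Q$, it is $+\infty$. For $p,q\in(0,1)$ we write $d_\lambda(p\|q):=D_\lambda(\Bern(p)\|\Bern(q))$.
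\end{definition}

If $D_\lambda(P\|Q)<\infty$, then $P^n$ has density $L(\mathbf x)=\prod_{i=1}^n\frac{dP}{dQ}(x_i)$ with respect to $Q^n$. The factors are independent under $Q^n$, so
\begin{equation}\label{eq:moment}
\E_{Q^n}[L^\lambda]=e^{(\lambda-1)nD_\lambda(P\|Q)}.
\end{equation}

\subsection{Tangent lines}

The convex function $x^\lambda$ dominates its tangent at any point $t>0$:
\begin{equation}\label{eq:tangent}
x^\lambda\ \ge\ \lambda t^{\lambda-1}x-(\lambda-1)t^\lambda,\qquad x\ge0.
\end{equation}
Moving the point of tangency from $t$ to $te^c$ multiplies the slope by $e^{(\lambda-1)c}$ and the intercept by $e^{\lambda c}$. For $c>0$ and $u\in[0,1]$ we accordingly put
\begin{equation}\label{eq:AB}
A_c(u):=1-u+ue^{(\lambda-1)c},\qquad B_c(u):=1-u+ue^{\lambda c}.
\end{equation}
Both functions are positive, affine and increasing in $u$.

\section{Converse Bounds via Tangent Lines}\label{sec:main}

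We first state the converse, which is proved in Appendix~\ref{app:main}. It is formulated in \cite{BVE} for mutually absolutely continuous laws.

\begin{theorem}[{\cite[Theorem~1]{BVE}}]\label{thm:main}
For all probability measures $P_0,P_1$, all $n\ge1$ and all $\varepsilon\in(0,1)$,
\begin{align}
\beta_n(\varepsilon)\ge\max\Bigg\{
&\sup_{\lambda>1,\,c>0}
\frac{e^{(\lambda-1)c}-e^{\frac{\lambda-1}{\lambda}nD_\lambda(P_1\|P_0)}
\bigl(1-\varepsilon+\varepsilon e^{\lambda c}\bigr)^{\frac{\lambda-1}{\lambda}}}
{e^{(\lambda-1)c}-1},\nonumber\\
&\sup_{\lambda>1,\,c>0}
\frac{e^{-nD_\lambda(P_0\|P_1)}
\bigl(\varepsilon+(1-\varepsilon)e^{(\lambda-1)c}\bigr)^{\frac{\lambda}{\lambda-1}}-1}
{e^{\lambda c}-1}\Bigg\}.\label{eq:main}
\end{align}
Orders with infinite divergence are omitted from the corresponding supremum, and $\sup\emptyset=-\infty$.
\end{theorem}

The two branches are the same inequality, solved once for $p$ and once for $q$.

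\begin{lemma}\label{lem:tangents}
Let $D_\lambda(P\|Q)<\infty$ and $p,q\in[0,1]$. If some test $\psi$ satisfies $\E_{P^n}[\psi]\ge p$ and $\E_{Q^n}[\psi]\le q$, then for every $c>0$,
\begin{equation}\label{eq:key}
A_c(p)^{\frac{\lambda}{\lambda-1}}\le e^{nD_\lambda(P\|Q)}B_c(q).
\end{equation}
\end{lemma}

The lemma, also proved in Appendix~\ref{app:main}, is the expectation of two copies of \eqref{eq:tangent} weighted by $1-\psi$ and $\psi$. Nothing further is needed for Theorem~\ref{thm:main}.

We next turn to the choice of $c$. A tangent bound loses nothing at its point of tangency, so \eqref{eq:key} should be tight when the likelihood ratio takes only two values. Appendix~\ref{app:equality} confirms this.

\begin{lemma}\label{lem:equality}
Let $0<q<p<1$. Then, for every $c>0$,
\begin{equation}\label{eq:binary}
A_c(p)^{\frac{\lambda}{\lambda-1}}\le e^{d_\lambda(p\|q)}B_c(q),
\end{equation}
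with equality when $e^c=\dfrac{p(1-q)}{q(1-p)}$.
\end{lemma}

This evaluates both suprema over $c$. The details are in Appendix~\ref{app:optimised}.

\begin{corollary}[{\cite[Corollary~1]{BVE}}]\label{cor:optimised}
Fix $\lambda>1$ and $\varepsilon\in(0,1)$. For $\rho\in[0,\infty)$, let $R_c(\rho)$ and $F_c(\rho)$ be the first and second fractions in \eqref{eq:main}, with $nD_\lambda$ replaced by $\rho$.
\begin{enumerate}
\item If $0<\rho<\log(1/\varepsilon)$, then $\sup_{c>0}R_c(\rho)$ is the unique $b\in(0,1-\varepsilon)$ with $d_\lambda(1-b\|\varepsilon)=\rho$.
\item If $\rho>0$, then $\sup_{c>0}F_c(\rho)$ is the unique $b\in(0,1-\varepsilon)$ with $d_\lambda(1-\varepsilon\|b)=\rho$.
\item If $\rho=0$, both suprema equal $1-\varepsilon$.
\item If $\rho\ge\log(1/\varepsilon)$, then $\sup_{c>0}R_c(\rho)=1-(\varepsilon e^\rho)^{\frac{\lambda-1}{\lambda}}$.
\end{enumerate}
With $b=(1-\varepsilon)/(1-\varepsilon+\varepsilon e^c)$, $c>0$, the equations in the first two cases become, respectively,
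\begin{gather}
1-\varepsilon+\varepsilon e^{\lambda c}=e^{(\lambda-1)\rho}(1-\varepsilon+\varepsilon e^c)^\lambda,\label{eq:cR}\\
\bigl(\varepsilon+(1-\varepsilon)e^{(\lambda-1)c}\bigr)^{\frac1{\lambda-1}}
\bigl(\varepsilon+(1-\varepsilon)e^{-c}\bigr)=e^{\rho}.\label{eq:cF}
\end{gather}
\end{corollary}

Equations \eqref{eq:cR} and \eqref{eq:cF} are the form given in \cite{BVE}. The form in terms of $d_\lambda$ shows that, in the first two cases, the optimised bound is exactly the binary data-processing constraint with both terms kept. It is attained for $n=1$, $P_0=\Bern(\varepsilon)$ and $P_1=\Bern(1-b)$.

\begin{remark}\label{rem:strong}
As $c\to\infty$, the fractions $R_c(\rho)$ and $F_c(\rho)$ tend to $1-(\varepsilon e^\rho)^{(\lambda-1)/\lambda}$ and $e^{-\rho}(1-\varepsilon)^{\lambda/(\lambda-1)}$. These are the bounds of \cite[Theorem~1]{BVEisit}. For $r>0$, the first gives the strong-converse estimate
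\[
1-\beta_n(e^{-nr})\le\exp\Bigl(-\frac{\lambda-1}{\lambda}\,n\bigl(r-D_\lambda(P_1\|P_0)\bigr)\Bigr).
\]
\end{remark}

\section{Comparison with Other Proofs}\label{sec:comparison}

The only written proof of Theorem~\ref{thm:main} known to us is \cite[Appendix~A-A]{BVE}. Part of its length is a matter of presentation: it starts from an optimal test and derives the two branches separately. We therefore also compare with the two shortest routes that we can assemble from the works in Section~\ref{sec:related}. Table~\ref{tab:routes} lists what each one needs in order to reach \eqref{eq:key}.

\begin{table}[t]
\centering
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}.}
\label{tab:routes}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\toprule
Route & Main input & Additional step\\
\midrule
Variational \cite{BVE} & variational formula for $D_\lambda$ & enlargement of the sample space\\
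H\"older & H\"older's inequality & enlargement, or a second convexity bound\\
Data processing & data processing for Markov kernels & two-point H\"older inequality \eqref{eq:binary}\\
Two tangents (this work) & scalar inequality \eqref{eq:tangent} & none\\
\bottomrule
\end{tabular}
\end{table}

The first route replaces the variational formula by H\"older's inequality, applied to $L$ and $A_c(\psi)$. This produces the expectation of $A_c(\psi)^{\lambda/(\lambda-1)}$, which for a randomised test is not determined by the error probabilities. One must either enlarge the space to make $\psi$ an indicator, or add the convexity bound $A_c(\psi)^{\lambda/(\lambda-1)}\le B_c(\psi)$. Our proof never applies a nonlinear function to $\psi$, so the issue does not arise. Moreover, it consists of a pointwise bound, a normalisation and an expectation, which is what the textbook proof of H\"older's inequality already costs.

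The second route applies data processing to the kernel defined by the test. This only reduces Lemma~\ref{lem:tangents} to its Bernoulli case \eqref{eq:binary}, which must then be proved, with attention to error probabilities equal to $0$ or $1$. The tangent argument is no longer on a general space than on two points, so the reduction can be left out. It also has no boundary cases, since the only division is by $B_c(q)\ge1$.

The one input that remains is contained in the statement being proved, as Appendix~\ref{app:reverse} verifies.

\begin{remark}\label{rem:reverse}
Inequality \eqref{eq:tangent} is the first-order term, as $\varepsilon\to0$, of Theorem~\ref{thm:main} for $n=1$, $P_0=\Bern(\varepsilon)$ and $P_1=\Bern(x\varepsilon)$. Any proof of the theorem therefore also proves \eqref{eq:tangent}.
\end{remark}

\section{Sample Complexity}\label{sec:sample}

Inequality \eqref{eq:key} can also be solved for $n$. This gives the next result, whose proof is in Appendix~\ref{app:sample}.

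\begin{corollary}[{\cite[Corollary~3]{BVE}}]\label{cor:sample}
Let $\varepsilon,\delta\in(0,1)$, and suppose that a test on $n$ samples has Type~I error at most $\varepsilon$ and Type~II error at most $\delta$. Then, for all $\lambda>1$ and $c>0$,
\begin{align*}
nD_\lambda(P_1\|P_0)&\ge\frac{\lambda}{\lambda-1}\log A_c(1-\delta)-\log B_c(\varepsilon),\\
nD_\lambda(P_0\|P_1)&\ge\frac{\lambda}{\lambda-1}\log A_c(1-\varepsilon)-\log B_c(\delta).
\end{align*}
If $\varepsilon+\delta<1$, both right-hand sides are maximal at $e^c=(1-\varepsilon)(1-\delta)/(\varepsilon\delta)$. Their values there are $d_\lambda(1-\delta\|\varepsilon)$ and $d_\lambda(1-\varepsilon\|\delta)$, respectively.
\end{corollary}

\section{Conclusion}

The finite-sample R\'enyi converse of \cite{BVE} is the integrated form of the statement that $x^\lambda$ lies above any average of two of its tangents. Taking the test as the averaging weight accounts for randomisation, and exchanging the hypotheses gives the second branch. When the best $c$ is positive and finite, it places the two tangents at the two likelihood-ratio values of a Bernoulli pair. We have not revisited the achievability bounds of \cite{BVE} or the contraction estimates behind its results on local privacy.

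\appendices

\section{Proofs for the Converse via Tangent Lines}

\subsection{Proof of Lemma~\ref{lem:tangents} and Theorem~\ref{thm:main}}\label{app:main}

Let $L=dP^n/dQ^n$ and $t=A_c(p)/B_c(q)$. Write \eqref{eq:tangent} with $x=L$ for the points of tangency $t$ and $te^c$, and add the two inequalities with weights $1-\psi$ and $\psi$:
\[
L^\lambda\ \ge\ \lambda t^{\lambda-1}L\,A_c(\psi)-(\lambda-1)t^\lambda B_c(\psi).
\]
Since $A_c$ and $B_c$ are affine and increasing, $\E_{Q^n}[L\,A_c(\psi)]=\E_{P^n}[A_c(\psi)]\ge A_c(p)$ and $\E_{Q^n}[B_c(\psi)]\le B_c(q)$. Taking expectations under $Q^n$ and using \eqref{eq:moment}, we obtain
\[
e^{(\lambda-1)nD_\lambda(P\|Q)}\ \ge\ \lambda t^{\lambda-1}A_c(p)-(\lambda-1)t^\lambda B_c(q)
=\frac{A_c(p)^\lambda}{B_c(q)^{\lambda-1}}.
\]
Raising both sides to the power $1/(\lambda-1)$ proves Lemma~\ref{lem:tangents}.

Now let $\phi$ be any test with Type~I error at most $\varepsilon$, and let $\beta$ be its Type~II error. Apply the lemma with $(P,Q,\psi,p,q)$ equal to $(P_1,P_0,\phi,1-\beta,\varepsilon)$ and to $(P_0,P_1,1-\phi,1-\varepsilon,\beta)$. Whenever the respective divergence is finite, this gives
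\begin{align}
e^{(\lambda-1)c}-\bigl(e^{(\lambda-1)c}-1\bigr)\beta=A_c(1-\beta)
&\le\bigl(e^{nD_\lambda(P_1\|P_0)}B_c(\varepsilon)\bigr)^{\frac{\lambda-1}{\lambda}},\label{eq:branchR}\\
1+\bigl(e^{\lambda c}-1\bigr)\beta=B_c(\beta)
&\ge e^{-nD_\lambda(P_0\|P_1)}A_c(1-\varepsilon)^{\frac{\lambda}{\lambda-1}}.\label{eq:branchF}
\end{align}
These two linear inequalities say that $\beta$ is at least each of the two fractions in \eqref{eq:main}. As $\phi$, $\lambda$ and $c$ were arbitrary, Theorem~\ref{thm:main} follows.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:equality}}\label{app:equality}

Inequality \eqref{eq:binary} is Lemma~\ref{lem:tangents} for $n=1$, $P=\Bern(p)$, $Q=\Bern(q)$ and $\psi(y)=y$. For the stated $c$, put $t=(1-p)/(1-q)$, so that $1-p=t(1-q)$ and $p=te^cq$. Then $A_c(p)=tB_c(q)$, and
\begin{equation}\label{eq:touch}
e^{(\lambda-1)d_\lambda(p\|q)}=(1-q)t^\lambda+q(te^c)^\lambda
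=t^\lambda B_c(q)=t^{\lambda-1}A_c(p)=\frac{A_c(p)^\lambda}{B_c(q)^{\lambda-1}}.
\end{equation}
This is equality in \eqref{eq:binary}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:optimised}}\label{app:optimised}

Let $b\in(0,1-\varepsilon)$. Apply Lemma~\ref{lem:equality} with $(p,q)=(1-b,\varepsilon)$ and with $(p,q)=(1-\varepsilon,b)$, and solve for $b$ as in \eqref{eq:branchR} and \eqref{eq:branchF}. The inequality and its equality case together give
\begin{equation}\label{eq:inverse}
\max_{c>0}R_c\bigl(d_\lambda(1-b\|\varepsilon)\bigr)=b=\max_{c>0}F_c\bigl(d_\lambda(1-\varepsilon\|b)\bigr).
\end{equation}

\emph{Cases 1 and 2.} The two divergences in \eqref{eq:inverse} are continuous in $b$ and tend to $0$ as $b\uparrow1-\varepsilon$. As $b\downarrow0$, they tend to $\log(1/\varepsilon)$ and $+\infty$, respectively. Hence a solution $b$ exists in each case. By \eqref{eq:inverse}, every solution equals the supremum in question, so it is unique.

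\emph{Case 3.} When $P_0=P_1$ we have $\beta_n(\varepsilon)=1-\varepsilon$, so Theorem~\ref{thm:main} bounds both suprema by $1-\varepsilon$. On the other hand, $R_c$ and $F_c$ decrease in $\rho$, and $d_\lambda\ge0$, as one sees by integrating \eqref{eq:tangent} with $t=1$. By \eqref{eq:inverse}, both suprema are thus at least $b$ for every $b\in(0,1-\varepsilon)$.

\emph{Case 4.} Put $K=(\varepsilon e^\rho)^{(\lambda-1)/\lambda}\ge1$ and $w=e^{(\lambda-1)c}>1$. Since $B_c(\varepsilon)\ge\varepsilon e^{\lambda c}$,
\[
R_c(\rho)\le(1-K)\frac{w}{w-1}\le1-K,
\]
and $R_c(\rho)\to1-K$ as $c\to\infty$.

Finally, $c\mapsto b=(1-\varepsilon)/(1-\varepsilon+\varepsilon e^c)$ is a bijection from $(0,\infty)$ onto $(0,1-\varepsilon)$. For both pairs $(p,q)$ above, this $c$ is the equality point of Lemma~\ref{lem:equality}. For the first pair $t=(1-\varepsilon+\varepsilon e^c)^{-1}$, and the expression $t^\lambda B_c(q)$ in \eqref{eq:touch} gives \eqref{eq:cR}. For the second pair $t=\varepsilon+(1-\varepsilon)e^{-c}$, and the expression $t^{\lambda-1}A_c(p)$ gives \eqref{eq:cF}.\hfill$\square$

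\subsection{Proof of Remark~\ref{rem:reverse}}\label{app:reverse}

Fix $x>0$ and $t=e^c>1$, and let $0<\varepsilon<\min\{1,1/x\}$. The test $\phi(y)=y$ shows that $\beta_1(\varepsilon)\le1-x\varepsilon$. The first branch of \eqref{eq:main} therefore implies
\[
A_c(x\varepsilon)^\lambda B_c(\varepsilon)^{1-\lambda}
\le\varepsilon x^\lambda+(1-x\varepsilon)^\lambda(1-\varepsilon)^{1-\lambda}.
\]
Both sides equal $1$ at $\varepsilon=0$. Comparing their derivatives there gives
\[
\lambda x(t^{\lambda-1}-1)-(\lambda-1)(t^\lambda-1)\le x^\lambda-\lambda x+\lambda-1,
\]
which is \eqref{eq:tangent}. Homogeneity in $(x,t)$ extends it to all $t>0$, and the case $x=0$ is trivial.\hfill$\square$

\section{Proof of the Sample-Complexity Bound}\label{app:sample}

Let $\phi$ be the test in Corollary~\ref{cor:sample}. Each inequality is trivial if its divergence is infinite. Otherwise, apply Lemma~\ref{lem:tangents} with $(P,Q,\psi,p,q)$ equal to $(P_1,P_0,\phi,1-\delta,\varepsilon)$ or to $(P_0,P_1,1-\phi,1-\varepsilon,\delta)$, and take logarithms. If $\varepsilon+\delta<1$, then $0<q<p<1$ in both cases, and Lemma~\ref{lem:equality} gives the maximiser and the maximum.\hfill$\square$

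\end{document}
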